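# Coded Matrix Computations for Linearized Federated Learning with Constant D2D Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearized federated learning (FL) can tolerate stragglers if the clients first exchange data over device-to-device (D2D) links. In the scheme of Das, Ramamoorthy, Love and Brinton, $k$ active and $s$ passive clients tolerate any $s$ stragglers, and a client sends up to $s+1$ blocks. We show that a constant number of blocks per client suffices for all $s<k$, even when the encoding weight takes its minimum possible value $\lceil k(s+1)/(k+s)\rceil$. We also determine the best constant, with no constraint on the weight, for $8\log_2k+11\le s\le\varepsilon k$. Three blocks per client are necessary and sufficient, and weight $O(s)$ can be retained. If blocks are cut into $\ell$ pieces, the exact answer is $\ell+2$ pieces.

## 1. Introduction

In federated learning, edge devices train a shared model on data that they generate themselves. When the model is linear or has been linearized [2], the main task in an iteration is a product $\mathbf A^T\mathbf x$, and slow or failed clients, called stragglers, hold it up. Coding removes the need to wait for them [3]. For instance, if two clients hold $\mathbf A_0$ and $\mathbf A_1$ and a third holds their sum, any two of the three products with $\mathbf x$ determine the third. When each of $n$ clients does a $1/k$ fraction of the work, at most $s=n-k$ stragglers can be tolerated.

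Das, Ramamoorthy, Love and Brinton [1, Theorem 1] attain this limit in FL by a cyclic D2D exchange. Their scheme has *weight* $s+1$, meaning that a coded block combines $s+1$ data blocks. It also has *load* $s+1$, meaning that a client sends or receives up to $s+1$ blocks. Low weight preserves sparsity, while low load limits delay and data exposure.

These two costs have been studied separately. The minimum weight is
$$\hat\omega=\lceil k(s+1)/n\rceil .$$
It is attained with a central encoder in [4], and by the balanced sparsest MDS generator matrices of Dau et al. [5]. For communication, Wang and Raviv [6] use relaying. Their encoding step among $s$ processors takes on the order of $\sqrt s$ transmissions in general, and $\log s$ for Fourier-type matrices. Linear-size superconcentrators [7, 8] yield MDS codes with linear-size encoders [9] (see also [10]). Spreading such an encoder over the clients already gives some constant load, but with weight $k$.

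In this work, we strengthen [1, Theorem 1] in two ways. Theorem 1 attains weight exactly $\hat\omega$, constant load and $O(\log(s+1))$ rounds together, for every $s<k$. Its main ingredient is a minimum-weight support pattern made of rectangles with linear total side length. Theorem 2 determines the minimum load exactly. For whole blocks, it is $2$ when $2\le s\le\varepsilon\log_2 k$, and $3$ when $8\log_2k+11\le s\le\varepsilon k$.

## 2. Network and Learning Architecture

We use the architecture of [1]. There are $n=k+s$ clients $W_0,\dots,W_{n-1}$, with $1\le s<k$. The first $k$ are active and the others are passive. Active client $W_i$ generates the block-column $\mathbf A_i$ of $\mathbf A=[\mathbf A_0\ \cdots\ \mathbf A_{k-1}]$. The server sends $\mathbf x$ and receives only products. As in [1], the scheme prescribes the D2D links, and the D2D exchange finishes before stragglers occur.

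Each $\mathbf A_i$ is cut into $\ell$ equal block-columns, called *pieces*; the setting of [1] is $\ell=1$. A *message* goes to one client. It is a real linear combination of the sender's pieces and of messages that the sender received in earlier rounds. At the end, each client forms $\ell$ *coded pieces* in the same way and multiplies them by $\mathbf x$.

A scheme is *resilient* if the $\ell k\times\ell k$ coefficient matrix of any $k$ clients is invertible. Its *load* is the least $d$ such that every client sends at most $d$ messages and receives at most $d$ messages. Its *weight* is the largest number of pieces occurring in one coded piece.

We describe a scheme by an acyclic *flow graph* whose sources are the pieces. Every other vertex is a linear combination of its in-neighbors, with independent coefficients from a continuous distribution. The following two lemmas are the usual path and cut arguments of network coding [11].

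**Lemma 1.** Suppose that, for every set of $s$ stragglers, there are $\ell k$ vertex-disjoint paths from the pieces to the coded pieces of the other clients. Then the scheme is resilient with probability one.

*Proof.* Each of the finitely many determinants is a polynomial in the coefficients. Setting the coefficients to $1$ on the paths and $0$ elsewhere gives a permutation matrix. Hence the polynomial is nonzero, and it vanishes with probability zero. ∎

**Lemma 2.** In a resilient scheme, any set $S$ of at most $s$ active clients sends at least $\ell|S|$ messages to clients outside $S$.

*Proof.* Treat the pieces as scalars, and set those outside $S$ to zero. If fewer than $\ell|S|$ messages leave $S$, some nonzero choice of the pieces in $S$ makes all these messages vanish. Then all clients outside $S$ hold only zeros. There are at least $k$ of them, which contradicts resilience. ∎

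We also use two published results. An *$M$-superconcentrator* is an acyclic digraph with $M$ inputs of in-degree zero and $M$ outputs of out-degree zero. For every $r\le M$, any $r$ inputs are joined to any $r$ outputs, in some order, by vertex-disjoint paths.

**Fact A** (Pippenger [8]). For every $M$ there is an $M$-superconcentrator with $O(M)$ edges, bounded degree and depth $O(\log(M+1))$.

After replacing vertices by binary trees, we may assume that all in-degrees and out-degrees are at most $2$ and that there are at most $\kappa M$ vertices, for an absolute constant $\kappa$.

**Fact B** (Friedman [12]). Fix an even $\Delta\ge4$ and $\xi>0$. Form a $\Delta$-regular multigraph on $k$ vertices from $\Delta/2$ independent uniform permutations. With probability tending to $1$ as $k\to\infty$, its second adjacency eigenvalue is at most $2\sqrt{\Delta-1}+\xi$.

## 3. Homogeneous Edge Computing: Minimum Weight

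In this section and the next, all blocks have the same size and all clients have the same speed. Here we take $\ell=1$.

A *rectangle* of a binary matrix is an all-one submatrix $I\times J$, not necessarily contiguous. The *cost* of the matrix is the minimum of $\sum(|I|+|J|)$ over partitions of its ones into rectangles.

> **Algorithm 1: Minimum-weight encoding with constant load**
>
> **Input:** Blocks $\mathbf A_0,\dots,\mathbf A_{k-1}$ and vector $\mathbf x$.
>
> 1. Take the matrix $P$ of Lemma 4, with its partition into rectangles.
> 2. For each rectangle $I\times J$, take a separate $\max(|I|,|J|)$-superconcentrator. Label $|I|$ of its inputs by $I$ and $|J|$ of its outputs by $J$.
> 3. Using balanced binary trees, join $\mathbf A_i$ to all inputs labeled $i$, and join all outputs labeled $v$ to the coded block of $W_v$.
> 4. Keep the data blocks and coded blocks at their owners. Spread all other vertices evenly over the active clients, and evaluate the graph with random coefficients.
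>
> **Output:** The server decodes $\mathbf A^T\mathbf x$ from any $k$ products.

The idea is that a superconcentrator can stand in for any matching inside a rectangle, at a price proportional to the side lengths. We therefore need a minimum-weight pattern of linear cost. Call a binary matrix *equitable* if its row sums differ by at most one and its column sums differ by at most one. The dimensions and the number of ones then determine these sums up to order.

**Lemma 3.** For every integer $0\le E\le am/2$, there is an equitable $a\times m$ matrix with $E$ ones and cost at most $120(a+m)$. If $E\le am/4$, cost $109(a+m)$ suffices.

*Proof.* We use induction on $N=a+m$, and write $\theta=E/(am)$ for the density. If $E<6\max(a,m)$, fill the rows one after another with nearly equal numbers of ones, running through the columns cyclically. The result is equitable and has cost at most $2E<12N$. So assume that $\theta a,\theta m\ge6$, and hence $a,m\ge12$.

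*Case 1: $\theta\le1/4$.* Let $r$ be a row sum required by at least half of the rows, and $c$ a column sum required by at least half of the columns. Both $r/(\theta m)$ and $c/(\theta a)$ lie in $[5/6,7/6]$. Put $b=\lfloor1/(4\theta)\rfloor$, so that $1/8\le b\theta\le1/4$. Then $bc/a$ and $br/m$ lie in $[5/48,7/24]$.

Place $b$ all-one $c\times r$ blocks along the diagonal, on rows requiring sum $r$ and columns requiring sum $c$. Their cost is at most $N$. It remains to fill an equitable $(a-bc)\times(m-br)$ matrix with $E-bcr$ ones. Its density is at most $\frac14(24/17)^2<\frac12$, and its dimensions add up to at most $0.9N$. The total cost is at most $N+120(0.9N)=109N$.

*Case 2: $1/4<\theta\le1/2$.* Deleting a row of largest required sum does not increase the density. Once the smaller problem is solved, we can restore this row by putting its ones in the lightest columns. This keeps the matrix equitable and costs at most $m+1$. The same holds for columns. Hence, at a cost of at most $7N+14\le8N$, we may assume that $8$ divides $a$ and $m$. Let $a,m,E,\theta$ now denote the new values, and put $q=\min(3,\lfloor8\theta\rfloor)$.

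Divide the matrix into four equal quadrants. Divide each diagonal quadrant into a $4\times4$ array of equal blocks, and fill $q$ cyclic diagonals of that array with ones. This contributes equally to all rows and equally to all columns, and costs at most $3N$.

There remain $E'=E-qam/8\in[0,am/8]$ ones. Put equitable matrices with $\lfloor E'/2\rfloor$ and $\lceil E'/2\rceil$ ones in the other two quadrants. Both have density at most $1/4$. Their totals differ by at most one, so the whole matrix is equitable. The cost is at most $8N+3N+2\cdot109N/2=120N$. ∎

**Lemma 4.** For all $1\le s<k$, there is a binary $k\times n$ matrix $P$ such that:

(a) every row has $s+1$ ones, and every column has at most $\hat\omega$ ones;

(b) every nonempty set $R$ of rows has ones in at least $|R|+s$ columns;

(c) the cost of $P$ is $O(n)$, with an absolute constant.

Matrices satisfying (a) and (b) were constructed in [5]. The new requirement is (c).

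*Proof.* Let $s_0$ be a large absolute constant. If $s\le s_0$, give row $i$ the cyclic interval of $s+1$ columns starting at $\lfloor in/k\rfloor$. These starting points are distinct, and any $s+1$ consecutive columns contain at most $\hat\omega$ of them. This gives (a). Lengthening all intervals of $R$ by one enlarges their union unless it already contains every column. Doing so $s$ times from the starting points gives (b). The cost is at most $2k(s_0+1)$.

Now let $s>s_0$. Put $t=\lceil9n/(4s)\rceil$, $\tau=st/n$ and $w=k(s+1)/n$. Since $s<n/2$, we have $t\ge5$ and $9/4\le\tau<11/4$. For $j\in\mathbb Z$, define
$$x_j=\lfloor jk/t\rfloor,\qquad y_j=x_j+\lfloor js/t\rfloor,$$
$$g_j=x_{j+1}-x_j,\qquad c_j=y_{j+1}-y_j,\qquad z_j=c_j-g_j\ge0.$$
Divide the rows into groups $G_j$ of size $g_j$ and the columns into classes $C_j$ of size $c_j$, with indices modulo $t$. The $z_j$ sum to $s$ over a period. Also $g_j=k/t+O(1)$ and $c_j=n/t+O(1)$, and both are $\Theta(s)$.

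The rows of $G_j$ have ones only in the following five blocks:

- $G_j\times C_j$ contains a matching of size $g_j$;
- $G_j\times C_{j+1}$ and $G_j\times C_{j+2}$ are full;
- $G_j\times C_{j+3}$ and $G_j\times C_{j+4}$ are equitable, with $E_j$ and $F_j$ ones respectively.

For an integer $\lambda$ to be chosen, the totals are
$$
\begin{aligned}
\Phi_j&=g_{j+1}(1+c_{j+2}+c_{j+3})+g_{j+2}(1+c_{j+3})+g_{j+3},\\
F_j&=\lambda+(s+1)x_{j+1}-\lfloor wy_{j+4}\rfloor+\Phi_j,\\
E_j&=g_j(s-c_{j+1}-c_{j+2})-F_j .
\end{aligned}
$$
These integers have period $t$, because $wn=k(s+1)$. Moreover,
$$\Phi_j=3kn/t^2+O(s),\qquad (s+1)x_{j+1}-wy_{j+4}=-3(s+1)k/t+O(s).$$
Thus all the $F_j$ agree up to $O(s)$. Since $E_j+F_j=(\tau-2)kn/t^2+O(s)$, we can choose $\lambda$ so that every $E_j$ and every $F_j$ equals $\frac{\tau-2}{2}\,kn/t^2+O(s)$. As $\frac{\tau-2}2\in[1/8,3/8]$, all these blocks have density in $[1/10,1/2]$ when $s_0$ is large. We fill them using Lemma 3. Every group and every class meets five nonzero blocks, so (c) follows.

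Next we prove (a). Group $G_j$ contains $(s+1)g_j$ ones. From the definitions,
$$\Phi_{j+1}-\Phi_j=g_{j+4}+c_{j+4}(g_{j+2}+g_{j+3})-g_{j+1}(1+c_{j+2}+c_{j+3}).$$
Hence the number of ones in class $C_{j+4}$ is
$$g_{j+4}+c_{j+4}(g_{j+2}+g_{j+3})+E_{j+1}+F_j=\lfloor wy_{j+5}\rfloor-\lfloor wy_{j+4}\rfloor\le\hat\omega c_{j+4}.$$
All five blocks of a group are equitable. Permute the rows within each block so that the heavier rows of successive blocks occupy consecutive cyclic intervals of the group. The total row sums in the group then differ by at most one, so they all equal $s+1$. Do the same for the columns in each class, which changes no row sum or block cost. Every column sum is then at most $\hat\omega$.

For (b), let $R_j=R\cap G_j$, and call $j$ occupied if $R_j\ne\emptyset$.

*Case 1: Some occupied $j$ is followed by four unoccupied indices.* The matchings give $|R|$ columns in classes with occupied indices. Any row of $R_j$ gives $s$ further columns in $C_{j+1},\dots,C_{j+4}$.

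*Case 2: For every occupied $j$, the next occupied index is $j+u$ with $u\le4$.* We claim that $R$ meets at least
$$|R_{j+u}|+z_{j+1}+\dots+z_{j+u}\tag{1}$$
columns of $C_{j+1}\cup\dots\cup C_{j+u}$. For $u\le2$ it meets all of them, so the claim holds. For $u\ge3$ it meets all of $C_{j+1}\cup C_{j+2}$ and at least $|R_{j+u}|$ columns of $C_{j+u}$. If $u=3$, the claim follows from
$$g_{j+1}+g_{j+2}\ge2\lfloor k/t\rfloor\ge\lceil s/t\rceil\ge z_{j+3}.$$
If $u=4$, a row of $R_j$ also meets $C_{j+3}$, because $E_j\ge g_jc_{j+3}/10\ge g_j$. The claim then follows from
$$g_{j+1}+g_{j+2}+1\ge\lfloor2k/t\rfloor+1\ge\lceil2s/t\rceil\ge z_{j+3}+z_{j+4}.$$
These stretches partition the columns, so summing (1) over the occupied indices gives $|R|+s$. ∎

**Theorem 1.** There is an absolute constant $D$ such that, for all $1\le s<k$, Algorithm 1 is resilient to any $s$ stragglers with probability one. It has weight $\hat\omega$ and load at most $D$, and uses $O(\log(s+1))$ rounds. The weight is the minimum possible, and the number of rounds has optimal order among schemes of bounded load.

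*Proof.* Delete the columns of $P$ belonging to any $s$ stragglers. By Lemma 4(b) and Hall's theorem, the remaining matrix has a perfect matching. Within each rectangle, this matching pairs a set of rows with an equally large set of columns. The superconcentrator of that rectangle joins these two sets by disjoint paths. Each row and each remaining column is used exactly once overall, so the paths extend disjointly through the binary trees. Lemma 1 gives resilience.

A path from $\mathbf A_i$ to the coded block of $W_v$ exists only if $P_{iv}=1$, so the weight is at most $\hat\omega$. By Lemma 4(c), the flow graph has $O(n)$ vertices, all of bounded degree. Since $k>n/2$, each client holds $O(1)$ of them. Each edge needs at most one message, so the load is bounded.

Every rectangle has sides at most $s+1$, and every row or column meets at most $s+1$ rectangles. The depth is therefore $O(\log(s+1))$.

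Conversely, each block must occur in at least $s+1$ coded blocks. This forces weight at least $\hat\omega$, as observed in [4]. With load $d$, a block influences at most $(d+1)^r$ clients in $r$ rounds, so $r\ge\log_{d+1}(s+1)$. ∎

**Example 1.** Let $k=1800$ and $s=1200$. The block pattern has $t=6$, $g_j=300$ and $c_j=500$. Each of the two adjustable blocks of a group can consist of five diagonal $60\times100$ rectangles. The weight is $721$, compared with $1201$ in [1]. The pattern has $2{,}161{,}800$ ones, but its cost is at most $22{,}800$.

**Remark 1.** Rerouting the random codes of [1, 4] cannot give constant load. We adapt a counting argument from [6]. For $\ell=1$ there are finitely many schedules of load $d$, and each has at most $n(d+1)^2$ coefficients. A code with $n\omega$ independent continuous coefficients therefore almost surely requires $d\ge\sqrt\omega-1$.

## 4. Homogeneous Edge Computing: Minimum Load

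We now fix $\ell\ge1$ and let $d_\ell(k,s)$ be the minimum load of a resilient scheme. All constants in this section may depend on $\ell$.

Put $d=\ell+2$ and $\rho=(d-1)/d$. Choose $h\ge1$ so that $\beta:=d\rho^h\le1/(2\ell\kappa)$. For a multiple $N$ of $2\ell d^h$, a *funnel* is a directed multigraph with levels $L_0,\dots,L_{2h}$ of sizes
$$|L_0|=N,\qquad |L_{2i-1}|=|L_{2i}|=\rho^{i-1}N\quad(1\le i\le h).$$
Edges go from each level to the next. Vertices outside $L_0$ have in-degree $d$. Vertices in $L_0$ and in odd levels have out-degree $d$, and all others have out-degree $d-1$. The $\beta N$ edges leaving the last level are called *exits*.

> **Algorithm 2: Encoding with load $\ell+2$**
>
> **Input:** The pieces and $\mathbf x$, with $k\ge Ks$ for a suitable integer constant $K$.
>
> 1. Divide the active clients into groups $V_1,\dots,V_p$ of sizes between $Ks$ and $2Ks$. Let $V_{p+1}$ be the set of passive clients.
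> 2. Arrange each active group as a funnel from Lemma 5, together with between $N/(2\ell)$ and $N/\ell$ *helpers*. Designate $s$ clients of its level $L_0$ as *receivers*. All passive clients are also receivers.
> 3. The helpers send their pieces to distinct clients of $L_0$ in their group.
> 4. Along each outgoing edge, a funnel client sends a random combination of its own pieces, any helper piece it holds, and its incoming funnel messages.
> 5. The exits feed a $\beta N$-superconcentrator, evaluated with at most one vertex per helper. From group $V_j$, $\ell s$ of its outputs are sent to the receivers of $V_{j+1}$, with $\ell$ outputs per receiver.
> 6. The $i$-th coded piece of a client randomly combines its own $i$-th piece, if any, and its $i$-th output from Step 5, if any.
>
> **Output:** The server decodes $\mathbf A^T\mathbf x$ from the products of any $k$ clients.

The funnel concentrates the data in stages, an idea that goes back to Pinsker [13]. Its degrees are chosen so that the traffic shrinks within a budget of $\ell+2$ messages per client. The superconcentrator is then small enough to run on the two messages that each helper has left. Below, $e(U)$ counts the edges with both ends in $U$.

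**Lemma 5.** There is a constant $\delta\in(0,\beta/d]$ such that, for every multiple $N$ of $2\ell d^h$, some funnel has the following property. Place tokens on at most $\delta N/d^{2h+1}$ vertices, with at most $\ell+1$ on each vertex of $L_0$ and at most $\ell$ on each other vertex. Then the tokens can be routed to distinct exits along edge-disjoint paths.

*Proof.* Let $\eta=1/(2d+1)$. Between consecutive levels, match the edge ends by independent uniform bijections. Each bijection involves at least $\beta N$ edges. A union bound shows that some set $U$ of size $u\le\beta N/d$ has $e(U)>(1+\eta)u$ with probability at most
$$\left(\frac{3(2h+1)N}{u}\right)^u2^{du}\left(\frac{du}{\beta N}\right)^{(1+\eta)u}=\big(C(u/N)^\eta\big)^u,$$
where $C$ is a constant. For small $\delta$, this is at most $3^{-u}$ whenever $1\le u\le\delta N$. These bounds sum to less than $1$. So we can fix a funnel with $e(U)\le(1+\eta)|U|$ whenever $|U|\le\delta N$.

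The set $Y$ of vertices reachable from the tokens has size at most $\delta N$. By the max-flow min-cut theorem, it suffices to show that every $U\subseteq Y$ has at least as many outgoing edges, including exits, as tokens. Both counts add over the connected components of $U$, so assume that $U$ is connected.

At every vertex, the out-degree exceeds the number of tokens by at least one. This settles $|U|=1$. On odd levels the excess is at least two. If $|U|\ge2$, each even-level vertex of $U$ has an odd-level neighbor in $U$. A vertex has at most $2d$ neighbors, so at least $\eta|U|$ vertices of $U$ lie on odd levels. The number of outgoing edges minus the number of tokens is thus at least $(1+\eta)|U|-e(U)\ge0$. ∎

**Theorem 2.** For every $\ell\ge1$ there is $\varepsilon>0$ such that, for all sufficiently large $k$,
$$
d_\ell(k,s)=\begin{cases}
\ell,& s=1,\\
\ell+1,& 2\le s\le\varepsilon\log_2k,\\
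\ell+2,& 8\log_2k+11\le s\le\varepsilon k .
\end{cases}
$$
Whenever $1\le s\le\varepsilon k$, Algorithm 2 is resilient with probability one, has load at most $\ell+2$ and weight $O(s)$, and uses $O(\log(s+1))$ rounds. For $\ell=1$, it places each block in exactly $s+1$ coded blocks, which is the minimum.

*Proof.* We take $\varepsilon\le1/4$ small enough for all parts below.

*Part 1: Lower bounds.* By Lemma 2, every active client sends at least $\ell$ messages. Suppose that $s\ge2$ and the load is $\ell$. The passive clients receive at most $\ell s<\ell k$ messages, so some message joins two active clients. This pair sends at most $2\ell-1$ messages outside, contrary to Lemma 2.

Now suppose that $8\log_2k+11\le s\le k/4$ and the load is at most $\ell+1$. Form an undirected multigraph on the active clients, with an edge for each message between them. Add a loop at each active client that sends only $\ell$ messages. There are at least $(\ell+1)(k-s)\ge3k/2$ edges. Exactly $(\ell+1)|S|-e(S)$ messages leave a set $S$ of active clients, so Lemma 2 gives
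$$e(S)\le|S|\qquad\text{whenever }|S|\le s.\tag{2}$$

We contradict (2) by a standard ball-growing argument. Take a minimal nonempty set $Y$ with $e(Y)\ge3|Y|/2$. By (2), $|Y|>2$. By minimality, in the graph induced on $Y$ every vertex meets at least two edges, and every pair of vertices meets at least four. Thus vertices of degree two carry no loops and are pairwise nonadjacent. Replace each such vertex and its two edges by a single edge. The resulting multigraph has minimum degree at least three.

Let $B_r$ be the ball of radius $r$ about a vertex of this multigraph. If neither $B_r$ nor $B_{r+1}$ spans more edges than vertices, then
$$|B_{r+1}|\ge e(B_{r+1})\ge3|B_r|-e(B_r)\ge2|B_r|.$$
Hence $e(B_r)>|B_r|$ for some $r\le\log_2k+1$. Take two edges of $B_r$ outside a breadth-first spanning tree, together with the tree paths from their ends to the root. This subgraph has at most $4r+2$ edges, and it has one more edge than it has vertices. Restoring the removed vertices gives a set $S$ with $e(S)>|S|$ and $|S|\le8r+3\le s$. This contradicts (2).

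*Part 2: Load $\ell+2$.* A funnel has $\Lambda N$ vertices for a constant $\Lambda$. A group can therefore have any integer size between $(\Lambda+\frac1{2\ell})N$ and $(\Lambda+\frac1\ell)N$. Let $N$ run over the multiples of $2\ell d^h$ with $N\ge\ell s\,d^{2h+1}/\delta$. Consecutive intervals overlap once $N$ exceeds a constant, so they cover all integers from $Ks$ onward, for a constant $K$. We require $\varepsilon\le1/K$.

Steps 2 and 5 are possible because $s\le N$, $\ell s\le\beta N$ and $\kappa\beta N\le N/(2\ell)$. A helper sends at most $\ell+2$ messages and receives at most two. A client in $L_0$ sends $\ell+2$ and receives at most $\ell+1$. Other funnel clients send and receive at most $\ell+2$, and passive clients receive $\ell$.

Let $X$ be a set of at most $s$ clients in one active group. After Step 3, their pieces lie on at most $\ell s$ funnel vertices. Lemma 5 routes these pieces to distinct exits. The superconcentrator continues the paths to the coded pieces of any $|X|$ receivers of the next group. Funnel edges are messages, so these paths are vertex-disjoint in the flow graph.

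Given a straggler set $S$ of size $s$, put $Y_1=\emptyset$. For $j=1,\dots,p$, let $X_j=Y_j\cup(S\cap V_j)$, and let $Y_{j+1}$ consist of $|X_j|$ non-straggling receivers in $V_{j+1}$. Such receivers exist because, by induction,
$$|X_j|=|S\cap(V_1\cup\dots\cup V_j)|\le s-|S\cap V_{j+1}|.$$
Route the pieces of $X_j$ to the coded pieces of $Y_{j+1}$. Route every other piece directly to its owner's coded piece. All these paths are disjoint and end at non-stragglers, so Lemma 1 applies.

Outputs delivered in Step 5 are never forwarded. The groups therefore work in parallel, in $O(\log(s+1))$ rounds, and the weight is at most $2K\ell s+1$. For $\ell=1$, a block occurs only in the coded blocks of its owner and of $s$ receivers.

*Part 3: Load $\ell+1$.* Let $s\le\varepsilon\log_2k$ and $u_0=16\ell s$. Fix a set $Z$ of $\ell s$ active clients. Form a digraph $G$ on the active clients from $\ell+1$ independent uniform permutations. We claim that, with probability tending to one,
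$$e(U)\le|U\setminus Z|\qquad\text{whenever }|U|\le u_0.\tag{3}$$
There are at most $2^{\ell s}k^u/u!$ such sets with $|U\setminus Z|=u$. Each spans at least $u+1$ edges with probability at most $2^{(\ell+1)u_0}(u_0/k)^{u+1}$. Summing over $u$ bounds the failure probability by
$$2^{\ell s+(\ell+1)u_0}\exp(u_0)\,u_0/k,$$
which tends to zero when $\varepsilon$ is small.

By Fact B, we may also assume that the underlying undirected graph has spectral gap at least $1/2$. For any partition $(U,T)$ of the active clients, at least $|U||T|/(2k)$ edges then cross. In-degrees equal out-degrees, so half of these edges go in each direction. Thus at least $\min(|U|,|T|)/8$ edges go from $U$ to $T$.

For each client in $Z$, redirect its edge from the first permutation to a passive client, so that each passive client receives $\ell$ edges. For a set $Q$ of passive clients, let $\partial(U,Q)$ count the edges from $U$ to $T\cup Q$ after redirection. We continue to compute $e(\cdot)$ in $G$. We claim that
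$$\partial(U,Q)\ge\ell\min(|U|,|Q|).\tag{4}$$

*Case 1: $|U|\le u_0$.* By (3), at least $(\ell+1)|U|-e(U)-|U\cap Z|\ge\ell|U|$ edges go from $U$ to $T$.

*Case 2: $|U|,|T|>u_0$.* At least $u_0/8-\ell s=\ell s$ edges go from $U$ to $T$.

*Case 3: $|T|\le u_0$.* Each vertex of $T$ loses at most one incoming edge. By (3), at least $\ell|T|-e(T)\ge|T\cap Z|$ edges go from $U$ to $T$. At least $\ell|Q|-|T\cap Z|$ edges go from $U$ to $Q$. This completes the proof of (4).

By (4), every active client has a directed path to a passive client. For each active client, call the first edge of one shortest such path *late*, and call its other $\ell$ outgoing edges *early*. In the first round, the early edges carry random combinations of the sender's pieces; loops need no message. The late edges are then used in decreasing order of distance from the passive clients, so that a client receives all its messages before using its late edge. Late messages and coded pieces randomly combine everything the client holds. The load is at most $\ell+1$.

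Fix $s$ stragglers, and model this schedule by a network with the following arcs:

- an arc of capacity $\ell$ from a source to a node $v^0$, for each active $v$;
- an arc of infinite capacity from $v^0$ to $v$, for each active $v$;
- a unit arc $v^0\to v'$ for each early edge $v\to v'$;
- a unit arc $v\to v'$ for each late edge $v\to v'$;
- an arc of capacity $\ell$ from each non-straggler to a sink.

Consider a finite cut. Let $U$ be the active clients on its source side, and $Q$ the passive clients on its sink side. A node $v^0$ can be on the source side only if $v\in U$. For $v\in U$, moving $v^0$ to the source side saves $\ell$ and costs at most $\ell$, so assume that this has been done. The source side contains $|U|+s-|Q|$ clients, of which at most $s$ are stragglers. By (4), the capacity is at least
$$\ell(k-|U|)+\ell\min(|U|,|Q|)+\ell\max(0,|U|-|Q|)=\ell k.$$
An integral flow of value $\ell k$ now gives the paths required by Lemma 1.

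*Part 4: Load $\ell$ for $s=1$.* Each active $W_i$ sends its pieces to $W_{i+1}$, and every client randomly combines what it holds. If $W_j$ straggles, route the pieces of $W_i$ to $W_i$ for $i<j$, and to $W_{i+1}$ for $i\ge j$. Lemma 1 applies. ∎

**Remark 2.** The schedule in Part 3 resembles a repeat-accumulate encoder, and the logarithmic threshold parallels the distance limits for turbo-like codes [14].

**Remark 3.** For large $k$ and $\varepsilon\log_2k<s<8\log_2k+11$, the proof gives $d_\ell(k,s)\in\{\ell+1,\ell+2\}$. We do not determine the exact value there or for $s>\varepsilon k$. We also leave open whether load $3$ and weight exactly $\hat\omega$ can be attained together throughout the range $s\le\varepsilon k$.

## 5. Heterogeneous Edge Computing

Suppose now that $W_i$ has an integer strength $\gamma_i\ge1$. It processes $\gamma_i$ unit blocks and, if active, generates $\gamma_i$ of them. Let $\bar k$ and $\bar s$ be the total strengths of the active and passive clients, with $1\le\bar s<\bar k$. The reduction in [1, Theorem 2] carries our schemes over to this setting.

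**Theorem 3.** There is a scheme of weight $\lceil\bar k(\bar s+1)/(\bar k+\bar s)\rceil$ that tolerates any stragglers of total strength at most $\bar s$, in which $W_i$ sends and receives at most $D\gamma_i$ unit blocks. If $\bar s\le\varepsilon\bar k$, the bound $D\gamma_i$ can be replaced by $3\gamma_i$, with weight $O(\bar s)$.

*Proof.* Replace $W_i$ by $\gamma_i$ virtual clients of unit strength, and apply Theorem 1 or Theorem 2 with $\ell=1$. Client $W_i$ sends and receives the messages of its virtual clients. Stragglers of total strength at most $\bar s$ remove at most $\bar s$ virtual clients. ∎

## 6. Analytical Evaluation

Table 1 compares whole-block schemes that tolerate any $s$ stragglers. Our guarantees are asymptotic. The proofs give a large $D$ and a very small $\varepsilon$, so we claim no gain at the cluster sizes tested in [1]. We also do not bound the condition numbers of the decoding matrices.

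**Table 1.** Weight and load for $\ell=1$.

| Scheme | Weight | Load |
|---|---|---|
| Cyclic scheme [1] | $s+1$ | $s+1$ |
| Random minimum-weight code [4] | $\hat\omega$ | $\Omega(\sqrt s)$ with any relaying |
| Superconcentrator code [9] | $k$ | $O(1)$ |
| **Algorithm 1**, all $s<k$ | $\hat\omega$ | $O(1)$ |
| **Algorithm 2**, $s\le\varepsilon k$ | $O(s)$, average $k(s+1)/n$ | $3$ |

**Communication Delay:** Suppose that a client can send one block and receive one block per time slot. By bipartite edge coloring, a round of load $d$ fits into $d$ slots. Both algorithms therefore finish in $O(\log(s+1))$ slots, whereas the exchange in [1] needs at least $s$. With $\ell$ pieces per block, Algorithm 2 reduces each client's upload and download to at most $1+2/\ell$ blocks, using at most $\ell+2$ recipients.

**Privacy:** In Algorithm 2 with $\ell=1$, a client sees at most three linear combinations besides its own block. In [1], an active client sees $s$ uncoded blocks of other clients. This bounds the amount of data exposed, but it is not a secrecy guarantee for any individual block.

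**Product Computation Time for Sparse Matrices:** If every data block has at most $z$ nonzero entries, every coded block of Algorithm 1 has at most $\hat\omega z$. Constant load is thus compatible with the sparsity guarantee of the centrally encoded scheme in [4].
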